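# NEWTON'S METHOD FOR LIPSCHITZ HOMEOMORPHISMS: EXISTENCE AND NON-EXISTENCE OF INVERTIBLE NEWTON OPERATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for the nonsmooth Newton method in infinite dimensions assume that the Newton operators have uniformly bounded inverses. We ask whether such operators must exist when the equation itself is well posed.

Let $f$ be a bi-Lipschitz homeomorphism between open subsets of a separable Hilbert space or of $\ell_p$, $1<p<\infty$. Let $f$ be semismooth, that is, Newton differentiable and Bouligand differentiable at every point. We prove that $f$ has a Newton derivative with uniformly bounded inverses whose remainder is smallest possible up to a constant factor. With these operators, Newton's method converges locally superlinearly for every right-hand side.

Bouligand differentiability is automatic if the Newton remainder satisfies Dini's condition. This threshold is exact: every concave modulus violating it admits a counterexample in $\ell_2$. In a suitable non-separable Banach space, the conclusion fails even for a semismooth map.

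## Keywords

Newton's method, Newton derivative, semismoothness, Lipschitz homeomorphism, uniform invertibility, Dini condition

## 0. Introduction

We consider the equations

$$f(x)=z,\qquad z\in V, \tag{1}$$

where $U\subset X$ and $V\subset Y$ are open subsets of real Banach spaces. We assume that $f:U\to V$ is an *$L$-homeomorphism*, that is, a bijection with

$$L^{-1}\|x-y\|\le\|f(x)-f(y)\|\le L\|x-y\|\qquad(x,y\in U;\ L\ge1).$$

Thus (1) has exactly one solution $\bar x$, and this solution is a Lipschitz function of $z$. Every mapping $G:U\to\mathcal L(X,Y)$ defines a Newton method.

**ALG 1.** Choose $x^0$ near $\bar x$. Given $x^k$, determine $x^{k+1}$ from

$$f(x^k)+G(x^k)(x^{k+1}-x^k)=z.$$

Put

$$\rho_G(x,r)=\sup\left\{\frac{\|f(y)-f(x)-G(y)(y-x)\|}{\|y-x\|}:\ y\in U,\ 0<\|y-x\|<r\right\}.$$

We call $G$ a *Newton derivative* of $f$ if $\rho_G(x,r)\to0$ as $r\downarrow0$ for every $x\in U$. All points are included because the solution is unknown. At one prescribed point, the condition can be met by operators built from that point.

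We call $G$ *regular* if all $G(y)$ are invertible and $\|G(y)\|$, $\|G(y)^{-1}\|$ are bounded on $U$. For regular $G$,

$$x^{k+1}-\bar x=-G(x^k)^{-1}\big[f(x^k)-f(\bar x)-G(x^k)(x^k-\bar x)\big]. \tag{2}$$

Hence a regular Newton derivative makes ALG 1 locally superlinearly convergent for every $z\in V$.

This principle is due to Kummer (1988), who singled out the search for a suitable $G$ as the principal difficulty. He obtained the operator bounds from a condition at the solution and upper semicontinuity of a multivalued $G$. As is now customary, we keep only the bounds.

We study whether a regular Newton derivative exists as soon as some Newton derivative does. Call $f$ *B-differentiable* at $x$ if $f(x+w)=f(x)+h(w)+o(\|w\|)$ with a positively homogeneous $h$. Call $f$ *semismooth* if it has a Newton derivative and is B-differentiable at every point. (Some authors omit the second requirement. Here the distinction matters.) The answer has three parts.

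**I.** Let $X=Y$ be a separable Hilbert space or $\ell_p$, $1<p<\infty$. Every semismooth $L$-homeomorphism has a regular Newton derivative $G$. In Hilbert space one can achieve

$$\|G(y)\|\le L,\qquad\|G(y)^{-1}\|\le L,\qquad\rho_G\le9L^2\rho_{G_0}$$

on balls contained in $U$, simultaneously for all Newton derivatives $G_0$. Directional differentiability of both $f$ and $f^{-1}$ may replace B-differentiability (Theorem 1 and Section 2.1).

**II.** Let $\omega$ be a concave modulus. Consider the Lipschitz homeomorphisms of $\ell_2$ having a Newton derivative $G_0$ with $\rho_{G_0}(x,r)=O(\omega(r))$ at each $x$. All of them have a regular Newton derivative if and only if $\int_0^1\omega(r)\,dr/r<\infty$. If the integral diverges, there is such a map for which no $G$ at all makes the Newton step a local contraction for every right-hand side (Theorem 2).

**III.** There is a semismooth Lipschitz homeomorphism of a non-separable Banach space such that every Newton derivative takes non-invertible values (Theorem 3).

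In both counterexamples $f^{-1}$ has a Newton derivative too. So the question is not settled by a differentiability theorem for the inverse.

In $\mathbb R^n$ the existence of a regular Newton derivative is known. Rademacher's theorem provides Jacobians, their limits are bounded below by $1/L$, and an injective square matrix is invertible. See Qi (1993), Qi and Sun (1993), Pang, Sun and Sun (2003), and Gowda (2004). Gfrerer and Outrata (2024), building on Norkin (1980), show that these limits form a Newton derivative whenever one exists.

In infinite dimensions, bounded invertibility appears as a separate hypothesis, or is verified from the structure of a particular problem. See Chen, Nashed and Qi (2000), Klatte and Kummer (2002), Hintermüller, Ito and Kunisch (2003), and Ulbrich (2003). The finite-dimensional argument breaks down, because weak limits lose invertibility and a Gâteaux derivative of a Lipschitz homeomorphism of $\ell_2$ need not be onto (Ives and Preiss 2000).

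Our proof differentiates both the directional derivative of $f$ and its inverse. This yields two linear embeddings, from which we build one isomorphism. Heinrich and Mankiewicz (1982) used differentiation in both directions and Pełczyński's decomposition method to show that a space Lipschitz equivalent to $\ell_p$ is isomorphic to it. For Newton's method, the isomorphism must in addition agree approximately with the given map in every direction along which that map is approximately affine. Proposition 3 provides this.

Section 1 contains the existence theorem. Section 2 treats particular classes of equations and the two counterexamples. Section 3 adds numerical remarks.

*Notations.* $\mathbb B(x,r)$ is the open ball, and $f'(y;w)=\lim_{t\downarrow0}(f(y+tw)-f(y))/t$ is the directional derivative, taken in norm. The unit vectors of $\ell_p$ are $e_j$. A *concave modulus* is a continuous, concave, non-decreasing function on $[0,\infty)$ that vanishes exactly at $0$.

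## 1. Basic results

We first extract from a Newton derivative an estimate involving only $f$. The argument is a one-dimensional form of the known fact that Newton derivatives agree almost everywhere with derivatives; compare Gfrerer and Outrata (2024).

**Proposition 1.** Let $G_0$ be a Newton derivative of a Lipschitz map $f:U\to Y$. If $y\in\mathbb B(x,r)\subset U$ and $0<s<1$, then

$$\|f(y+s(x-y))-f(y)-s(f(x)-f(y))\|\le s\,\rho_{G_0}(x,r)\,\|x-y\|. \tag{1.1}$$

*Proof.* Put $w=y-x$ and $\rho=\rho_{G_0}(x,r)$, which we may assume finite. For $y^*\in Y^*$ of norm one, let

$$\varphi(t)=y^*(f(x+tw)-f(x)),\qquad\gamma(t)=y^*(G_0(x+tw)w).$$

If $\varphi'(t_0)$ exists, the Newton property at $x+t_0w$ gives $\gamma(t)\to\varphi'(t_0)$ as $t\to t_0$, $t\ne t_0$.

A real function has a finite limit different from its value at only countably many points. Indeed, the points where the difference exceeds $1/m$ are isolated from one another. Hence $\gamma=\varphi'$ almost everywhere on $(0,1)$.

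It follows that $|(\varphi(t)/t)'|\le\rho\|w\|/t$ almost everywhere. Integration gives

$$|\varphi(t)-t\varphi(1)|\le\rho\|w\|\,t\ln(1/t)\le\rho\|w\|(1-t).$$

Take $t=1-s$ and the supremum over $y^*$. ∎

For the rest of this section, $X$ is a separable Hilbert space or $\ell_p$, $1<p<\infty$. Constants $C,C_1,C_2$ depend only on $L$ and $p$.

**Proposition 2.** Let $A,B\in\mathcal L(X,X)$ have norm at most $L$ and be bounded below by $1/L$. Put $T=I-BA$. There is an invertible operator $\Lambda$ with

$$\|\Lambda\|,\ \|\Lambda^{-1}\|\le C_1,\qquad\|\Lambda u-Au\|\le C\|Tu\|\quad(u\in X). \tag{1.2}$$

In Hilbert space one may take $C_1=L$ and $C=4L$.

*Proof in Hilbert space.* Let $\Pi$ be the spectral projection of $T^*T$ for $[0,1/4]$, and let $Z=\Pi X$. Then

$$\|T\Pi\|\le\tfrac12,\qquad\|(I-\Pi)u\|\le2\|Tu\|.$$

The subspaces $AZ$ and $BAZ$ are closed. The operators $A$ and $B$ induce linear injections

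$$X/Z\longrightarrow X/AZ\longrightarrow X/BAZ.$$

On the other hand, $I-T\Pi$ is an automorphism of $X$ mapping $Z$ onto $BAZ$. Thus the three quotients have the same dimension in $\{0,1,\dots,\infty\}$.

By separability there is an isometry $J$ of $Z^\perp$ onto $(AZ)^\perp$. Set

$$\Lambda=A\Pi+J(I-\Pi).$$

This operator is onto, and $\|\Lambda u\|^2=\|A\Pi u\|^2+\|(I-\Pi)u\|^2$. Hence $\|\Lambda^{\pm1}\|\le L$. Finally,

$$\|\Lambda u-Au\|\le(L+1)\|(I-\Pi)u\|\le4L\|Tu\|.$$

*Proof in $\ell_p$.* If $A$ is onto, take $\Lambda=A$. Suppose it is not, and put $T'=I-AB$.

*Step 1: the identity factors through $T$ and through $T'$.* Let $P_n$ be the projection onto the first $n$ coordinates. We have $\|T(I-P_n)\|\ge1$ for all $n$. Otherwise $BA$ would be a finite rank perturbation of an invertible operator. Being injective, it would be onto. Then $B$ would be bijective and $A$ would be onto. In the same way $\|T'(I-P_n)\|\ge1$, since $AB$ is not onto.

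We use the standard gliding hump argument. Choose unit vectors $u_k$ with successive finite supports and $\|Tu_k\|>3/4$. They tend weakly to zero, and so do the $Tu_k$. After passing to a subsequence, there are disjointly supported $v_k$ with $\sum_k\|Tu_k-v_k\|\le1/4$.

Choose functionals $v_k^*$ supported on the support of $v_k$, with $v_k^*(v_k)=1$ and $\|v_k^*\|\le2$. Define $\beta e_k=u_k$ and $\alpha_0v=(v_k^*(v))_k$. Then $\beta$ is an isometry, $\|\alpha_0\|\le2$, and $\|\alpha_0T\beta-I\|\le1/2$. So $\alpha=(\alpha_0T\beta)^{-1}\alpha_0$ satisfies

$$\alpha T\beta=I,\qquad\|\alpha\|\le4.$$

Choose $\alpha',\beta'$ for $T'$ in the same way.

*Step 2: two decompositions.* The operators $\pi=\beta\alpha T$ and $\pi'=\beta'\alpha'T'$ are projections of norm at most $C$. Their ranges $E,E'$ are isometric to $X$. Since $T'A=AT$,

$$\|\pi u\|\le4\|Tu\|,\qquad\|\pi'Au\|\le4L\|Tu\|.$$

Let $X_0=\ker\pi$ and $Y_0=\ker\pi'$, and define

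$$A_0=(I-\pi')A|_{X_0}:X_0\to Y_0,\qquad B_0=(I-\pi)B|_{Y_0}:Y_0\to X_0.$$

For $u_0=u-\pi u$ we have $\|Tu_0\|\le C\|Tu\|$ and

$$u_0-B_0A_0u_0=(I-\pi)(Tu_0+B\pi'Au_0).$$

Therefore

$$\|u-u_0\|+\|A_0u_0-Au\|+\|u_0-B_0A_0u_0\|\le C\|Tu\|. \tag{1.3}$$

*Step 3: the isomorphism.* The operator

$$M:X_0\oplus Y_0\to Y_0\oplus X_0,\qquad M(a,b)=\big(b+A_0a,\ a-B_0(b+A_0a)\big),$$

is a product of two shears and an interchange. Thus $\|M^{\pm1}\|\le C$.

If $X=W\oplus W'$, the method of Pełczyński (1960) gives

$$X\cong\ell_p(W\oplus W')\cong W\oplus\ell_p(W\oplus W')\cong W\oplus X,$$

with constants controlled by the norm of the projection. Hence there are isomorphisms $i:E\to Y_0\oplus X$ and $j:X_0\oplus X\to E'$ which, with their inverses, have norm at most $C$. Let $\Lambda$ be the composition

$$X=X_0\oplus E\xrightarrow{I\oplus i}X_0\oplus Y_0\oplus X\xrightarrow{M\oplus I}Y_0\oplus X_0\oplus X\xrightarrow{I\oplus j}Y_0\oplus E'=X.$$

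Then $\|\Lambda^{\pm1}\|\le C_1$ and

$$\Lambda u_0=A_0u_0+j(u_0-B_0A_0u_0,\,0).$$

Now (1.3) yields (1.2). ∎

For a map $h:X\to X$ and $u,v\in X$, put

$$\delta_h(u,v)=\sup_{w\in X,\ s>0}\left\|\frac{h(w+su)-h(w)}s-v\right\|.$$

**Proposition 3.** For each $L$-homeomorphism $h$ of $X$ onto $X$ there is an invertible linear operator $\Lambda(h)$ with $\|\Lambda(h)^{\pm1}\|\le C_1$ and

$$\|\Lambda(h)u-v\|\le C_2\,\delta_h(u,v)\qquad(u,v\in X). \tag{1.4}$$

In Hilbert space one may take $C_1=L$ and $C_2=9L^2$.

*Proof.* A Lipschitz map from a separable Banach space into a reflexive space has points of Gâteaux differentiability. This is the theorem of Aronszajn, Christensen and Mankiewicz; see Benyamini and Lindenstrauss (2000, Theorem 6.42).

Let $A$ be a Gâteaux derivative of $h$, and let $B$ be one of $h^{-1}$. The two points need not correspond under $h$. Both operators satisfy the hypotheses of Proposition 2.

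Write $\delta=\delta_h(u,v)$. Clearly $\|Au-v\|\le\delta$. For all $w$ and $s>0$,

$$\|h^{-1}(h(w)+sv)-w-su\|\le L\|h(w)+sv-h(w+su)\|\le Ls\delta.$$

Since $h$ is onto, this gives $\|Bv-u\|\le L\delta$. Consequently $\|u-BAu\|\le2L\delta$. The operator of Proposition 2 therefore satisfies (1.4) with $C_2=1+2LC$. In Hilbert space this is $1+8L^2\le9L^2$. ∎

**Theorem 1.** Let $X$ be a separable Hilbert space or $\ell_p$, $1<p<\infty$. Let $f:U\to V$ be an $L$-homeomorphism between open subsets of $X$. Suppose that $f$ and $f^{-1}$ are directionally differentiable at every point. Then

$$G(y)=\Lambda\big(f'(y;\cdot)\big)$$

is well defined, and $\|G(y)^{\pm1}\|\le C_1$ on $U$. For every Newton derivative $G_0$ of $f$,

$$\rho_G(x,r)\le C_2\,\rho_{G_0}(x,r)\qquad\text{whenever }\mathbb B(x,r)\subset U. \tag{1.5}$$

In particular, if $f$ has a Newton derivative, then $G$ is a regular one, and ALG 1 converges locally superlinearly for every $z\in V$.

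*Proof.* Fix $y\in U$ and put $h=f'(y;\cdot)$. The two Lipschitz inequalities pass from $f$ to $h$. Given $v\in X$, the vectors

$$u_t=\big(f^{-1}(f(y)+tv)-y\big)/t$$

converge to some $u$ as $t\downarrow0$. Moreover,

$$\|(f(y+tu)-f(y))/t-v\|\le L\|u-u_t\|,$$

so $h(u)=v$. Thus $h$ is onto, and Proposition 3 applies.

Now let $y\in\mathbb B(x,r)\subset U$, and put $u=x-y$ and $v=f(x)-f(y)$. Fix $w\in X$ and $s>0$. For small $t>0$, apply (1.1) to the point $y_t=y+tw$ with parameter $ts$. Observe that

$$y_t+ts(x-y_t)=y+t(w+su)-t^2sw.$$

Division by $t$ and passage to the limit give

$$\|h(w+su)-h(w)-sv\|\le s\,\rho_{G_0}(x,r)\|u\|.$$

Hence $\delta_h(u,v)\le\rho_{G_0}(x,r)\|u\|$, and (1.4) proves (1.5). The convergence follows from (2). ∎

The proof also gives the range and speed of convergence. Suppose that $\mathbb B(\bar x,r)\subset U$ and $C_1C_2\,\rho_{G_0}(\bar x,r)<1$. Then ALG 1 converges from every point of this ball, and

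$$\|x^{k+1}-\bar x\|\le C_1C_2\,\rho_{G_0}(\bar x,r')\,\|x^k-\bar x\|\qquad\text{if }\|x^k-\bar x\|<r'\le r. \tag{1.6}$$

Neither boundedness nor invertibility of $G_0$ has been used.

## 2. Special types of equations

### 2.1. Semismooth equations

**Proposition 4.** Let $f$ be an $L$-homeomorphism between open subsets of Banach spaces.

(a) If $f$ is B-differentiable at $x$, then $f^{-1}$ is B-differentiable at $f(x)$.

(b) If $f$ has a Newton derivative $G_0$ with $\int_0^{r_0}\rho_{G_0}(x,r)\,dr/r<\infty$ for some $r_0>0$, then $f$ is B-differentiable at $x$.

*Proof.* (a) The map $h=f'(x;\cdot)$ is bi-Lipschitz, so its range is closed. For small $v$, put $w(v)=f^{-1}(f(x)+v)-x$. Then $\|w(v)\|\le L\|v\|$, and so $h(w(v))=v+o(\|v\|)$. In particular $h(w(tv)/t)\to v$ for each $v$. Hence $h$ is onto, and $w(v)=h^{-1}(v)+o(\|v\|)$.

(b) For a unit vector $w$, let $D(t)=(f(x+tw)-f(x))/t$. By (1.1),

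$$\|D(t')-D(t)\|\le\rho_{G_0}(x,2t)\qquad(t/2\le t'\le t)$$

for small $t$. Since $\rho_{G_0}(x,\cdot)$ is monotone, the tails of $\sum_k\rho_{G_0}(x,2^{-k})$ tend to zero. Thus $D(t)$ converges as $t\downarrow0$, uniformly in $w$. ∎

Part (a) and Theorem 1 prove statement I. Part (b) adds the positive half of II.

In particular, in the spaces of Theorem 1, suppose that an $L$-homeomorphism has a Newton derivative with $\rho_{G_0}(x,r)=O(r^\alpha)$ at each point, where $\alpha>0$. No further assumption is then needed. By (1.6), ALG 1 with the operators $G$ converges with order $1+\alpha$.

### 2.2. Complementarity problems

Let $X$ be a separable Hilbert space, and consider

$$z\in g(x)+N(x). \tag{2.1}$$

Here $N$ is maximal monotone with resolvent $J=(I+N)^{-1}$, and $g:X\to X$ is locally Lipschitz. Suppose that $g$ and $J$ are semismooth, and that $g$ has a locally bounded Newton derivative. By the chain rules, the normal map (Robinson 1992)

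$$f(w)=g(Jw)+w-Jw$$

is semismooth.

Assume that (2.1) has a locally unique solution $x(z)$ which is a Lipschitz function of $z$ near $\bar z$. Then $f$ has the local Lipschitz inverse $z\mapsto x(z)+z-g(x(z))$. Hence Lipschitz stability of (2.1) already yields a regular Newton derivative for its normal map near the solution.

### 2.3. A pathological example in Hilbert space

**Theorem 2.** Let $\omega$ be a concave modulus with $\int_0^1\omega(r)\,dr/r=\infty$, and let $L>1$. There is an $L$-homeomorphism $f$ of $X=\ell_2$ onto itself with the following properties.

(a) $f$ is Gâteaux differentiable everywhere, and $\rho_{Df}(x,r)=O(\omega(r))$ at each $x$. The inverse of $f$ also has a Newton derivative.

(b) For every mapping $G:X\to\mathcal L(X,X)$ there is a point $\bar x$ such that, for $z=f(\bar x)$ and each $q<1$, there are starting points $x^0$ arbitrarily close to $\bar x$ for which the first equation of ALG 1 has no solution with $\|x^1-\bar x\|\le q\|x^0-\bar x\|$.

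In particular, $f$ has no regular Newton derivative.

The idea of obtaining a non-surjective derivative from successive rotations comes from Ives and Preiss (2000). We must also control the Newton remainder and exclude every possible $G$.

*Proof. Step 1: rotations.* Fix a small $\varepsilon>0$ and put $\eta=\min(\varepsilon,\omega)$. Since the integral diverges, we can choose numbers $t_1=1$, $0<t_{j+1}\le t_j/2$, and smooth functions $\theta_j$ on $(0,\infty)$ with

$$\theta_j=\pi/2\ \text{ on }(0,t_{j+1}],\qquad\theta_j=0\ \text{ on }[t_j,\infty),\qquad s|\theta_j'(s)|\le\eta(s).$$

Let $Q_j(\theta)$ rotate the plane of $e_j,e_{j+1}$ through the angle $\theta$, with $Q_j(\pi/2)e_j=e_{j+1}$. For $s>0$ define the finite product

$$R(s)=Q_1(\theta_1(s))\,Q_2(\theta_2(s))\cdots.$$

If $s\le t_j$, then $R(s)e_i=e_{i+1}$ for $i<j$. Thus $R(s)$ converges strongly, as $s\downarrow0$, to the shift $S$. Put $R(0)=S$.

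Let

$$K=\{x:\ |x_j|\le t_{j+1}^2\text{ for all }j\},\qquad d(y)=\operatorname{dist}(y,K).$$

The set $K$ is compact and convex. For $s\in[t_{j+1},t_j]$ we have $\|R'(s)y\|=|\theta_j'(s)|(y_j^2+y_{j+1}^2)^{1/2}$. Hence

$$\|R'(s)y\|\le3\eta(s)\qquad\text{if }s>0,\ d(y)\le s. \tag{2.2}$$

*Step 2: the homeomorphism.* Put $f_0(y)=R(d(y))y$. If $d(x)\le d(y)$, integration of (2.2) gives

$$\|f_0(y)-f_0(x)-R(d(y))(y-x)\|\le3\eta(d(y))\,\|y-x\|. \tag{2.3}$$

All $R(s)$ are isometries, so $f_0$ is bi-Lipschitz with constants $1\pm3\varepsilon$.

To prove surjectivity, fix $z$. The function $s\mapsto d(R(s)^{-1}z)-s$ is continuous on $(0,\infty)$ and negative for large $s$. A zero $s$ yields the preimage $R(s)^{-1}z$. If there is no zero, then for each $s>0$ there is $x_s\in K$ with $\|z-R(s)x_s\|<s$. By (2.2), $\|R(s)x_s-Sx_s\|\le3\varepsilon s$. Thus $z\in SK=f_0(K)$.

Outside $K$, the gradient of $d$ is locally Lipschitz. So is the Fréchet derivative $Df_0$, and (2.2) gives

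$$\|Df_0(y)-R(d(y))\|\le3\eta(d(y)).$$

At $x\in K$, (2.3) shows that $f_0$ has the Gâteaux derivative $S$. The last two estimates also give $\rho_{Df_0}(x,r)\le6\omega(r)$ there. At $x\notin K$ we have $\rho_{Df_0}(x,r)=O(r)$, which is $O(\omega(r))$ by concavity.

Let $\chi(x)=(1+\|x\|^2)^{1/2}$, and define

$$f=b\circ f_0,\qquad b(z)=z+\varepsilon\chi(S^*z)e_1.$$

Since $S^*e_1=0$, the inverse of $b$ is obtained by changing the sign of $\varepsilon$. The derivative of $b$ is Lipschitz. For small $\varepsilon$, therefore, $f$ is an $L$-homeomorphism with the remainder claimed in (a). For $y\in K$,

$$f(y)=Sy+\varepsilon\chi(y)e_1,\qquad Df(y)u=Su+\varepsilon\langle\nabla\chi(y),u\rangle e_1. \tag{2.4}$$

Put $H(f(y))=Df(y)^{-1}$ for $y\notin K$, and $H(f(y))=S^*$ for $y\in K$. These are uniformly bounded left inverses of $Df(y)$. Applying them to the remainder of $f$ shows that $H$ is a Newton derivative of $f^{-1}$.

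*Step 3: no $G$ works.* Let $G$ be arbitrary. For $m\ge2$, let $K_m$ be the set of $x\in K$ with the following property: for each $y\in K$ with $\|y-x\|<1/m$, the equation

$$G(y)(y^+-y)=f(x)-f(y)$$

has a solution with $\|y^+-x\|\le q\|y-x\|$, where $q=1-1/m$. By weak compactness of balls, $K_m$ is closed.

Suppose that $K_m$ has an interior point $y$ relative to $K$. After multiplying $y$ by a number slightly smaller than one, we may assume $|y_j|<t_{j+1}^2$ for all $j$. For finitely supported $u$ and small $t>0$, we then have $y+tu\in K_m$. Hence

$$f(y+tu)-f(y)=t\,G(y)(u+w_t),\qquad\|w_t\|\le q\|u\|. \tag{2.5}$$

Taking a weak limit as $t\downarrow0$, we obtain

$$Df(y)u=G(y)(u+w)\qquad\text{for some }w\text{ with }\|w\|\le q\|u\|.$$

Density and weak compactness extend this to all $u\in X$.

Starting with any $u_0$, we can therefore find vectors $u_i$ with

$$G(y)u_i=Df(y)u_i+G(y)u_{i+1},\qquad\|u_{i+1}\|\le q\|u_i\|.$$

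Summation gives $G(y)u_0=Df(y)\sum_iu_i$. Thus the range of $G(y)$ lies in that of $Df(y)$.

Take $u\ne0$ in (2.5). It follows that $f(y+tu)-f(y)=Df(y)a$ for some $a$. Applying $S^*$ and using (2.4), we find $a=tu$. The first coordinate then gives

$$\chi(y+tu)-\chi(y)=t\langle\nabla\chi(y),u\rangle,$$

which contradicts the strict convexity of $\chi$.

So every $K_m$ is nowhere dense in $K$. By Baire's theorem there is $\bar x\in K\setminus\bigcup_mK_m$, and this point satisfies (b). ∎

This completes the proof of II. It also shows that directional differentiability of $f$ alone does not suffice in Theorem 1.

### 2.4. A pathological example in Banach space

**Theorem 3.** There are isomorphic non-separable Banach spaces $X,Y$ and a bi-Lipschitz bijection $f:X\to Y$ such that $f$ and $f^{-1}$ are semismooth, but every Newton derivative of $f$ takes a non-invertible value.

We need some terminology. A continuous map on an open set is *piecewise affine* if it is locally a selection of finitely many continuous affine maps. A *piece at $x$* is a continuous affine map agreeing with it on an open set whose closure contains $x$.

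In a finite closed cover of an open set, the interiors have dense union. This gives the following facts.

- Every point $x$ has a piece.
- Each piece at $x$ agrees with the map at $x$, and its linear part is bounded by the Lipschitz constant of the map.
- Only finitely many pieces occur near $x$, and all of them are pieces at $x$.

Such a map is also B-differentiable. Indeed, within a small ball about $x$, the difference quotient along each ray is continuous and takes finitely many values, so it is constant.

*Proof of Theorem 3. Step 1: the spaces of Aharoni and Lindenstrauss (1978).* Let $(N_\gamma)_{\gamma\in\Gamma}$ be an uncountable family of infinite subsets of $\mathbb N$ with finite pairwise intersections. Let $F\subset\ell_\infty$ be the closed span of $c_0$ and the indicators of the $N_\gamma$. Define

$$\lambda:F\to c_0(\Gamma),\qquad(\lambda v)_\gamma=\lim_{n\in N_\gamma}v_n.$$

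Then $\|\lambda v\|=\limsup_n|v_n|$, so $\ker\lambda=c_0$. For $b\in c_0(\Gamma)$ put

$$\psi(b)_n=\sup_{\gamma:\,n\in N_\gamma}b_\gamma^+-\sup_{\gamma:\,n\in N_\gamma}b_\gamma^-\qquad(\sup\emptyset=0).$$

This map is odd, positively homogeneous and Lipschitz. For finitely supported $b$, the sequence $\psi(b)$ differs from $\sum b_\gamma1_{N_\gamma}$ in only finitely many places. By continuity, $\psi$ maps into $F$ and $\lambda\psi=I$.

Thus $\phi(a,b)=a+\psi(b)$ is a bi-Lipschitz bijection of $E=c_0\oplus c_0(\Gamma)$ onto $F$, with

$$\phi^{-1}(v)=(v-\psi(\lambda v),\ \lambda v).$$

The spaces $E$ and $F$ are not linearly isomorphic. Countably many functionals separate the points of $F$, whereas every functional on $c_0(\Gamma)$ has countable support.

Give $F$ the equivalent norm $\max(\|v\|_\infty,2\|\lambda v\|)$, and use maximum norms on all sums. At $v\ne0$, only finitely many of the numbers $|v_n|$ and $2|(\lambda v)_\gamma|$ exceed three quarters of this norm. Hence the norms of $E$, $F$ and their $c_0$-sums are piecewise affine away from zero.

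*Step 2: piecewise affine approximation of $\phi\times I$.* Call a family of maps $(g_t)_{t\ge0}$ *tame* if

1. $(t,x)\mapsto g_t(x)$ is Lipschitz and positively homogeneous;
2. this map is piecewise affine for $t>0$;
3. for some $c>0$, $g_t$ coincides with one fixed linear operator on $\{\|x\|\le ct\}$.

Sums and compositions of tame families are tame. By property 3, so is the coordinatewise action of a tame family on a $c_0$-sum. A *tame isomorphism* is a tame family of bijections whose inverses form a tame family.

Let $\sigma_t$ act on each coordinate by $\xi\mapsto\operatorname{sign}(\xi)(|\xi|-t)^+$. The family $\psi_t=\psi\circ\sigma_t$ is tame. Indeed, for $t>0$, $\sigma_tb$ is locally supported in a fixed finite set. On such vectors, $\psi$ is linear once the signs and the order of the coordinates are fixed. Note that $\|\lambda\psi_t(b)-b\|\le t$.

Define

$$g_t(v)=\big(\sigma_{4t}(v-\psi_t(\lambda v)),\ \lambda v\big),\qquad k_t(b,b')=\sigma_{4t}\big(\psi_t(b)+\psi_t(b')-\psi_t(b+b')\big).$$

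In both cases the coordinates of the argument of $\sigma_{4t}$ have upper limit at most $3t$ in absolute value. For $t>0$, therefore, locally only finitely many coordinates survive. So $g_t$ and $k_t$ are tame, with values in $E$ and $c_0$, respectively.

Write $e=(a,b)\in E$, and consider on $E\oplus F$ the maps

$$\begin{aligned}W^1_t(e,v)&=(e+g_t(v),\ v),\\ W^2_t(e,v)&=(e,\ v-a-\psi_t(b)),\\ W^3_t(e,v)&=(e,\ v+k_t(b,\lambda v)).\end{aligned}$$

Each is a tame isomorphism, inverted by changing the sign of the added term. For $W^3_t$ this uses $\lambda k_t=0$.

In the coordinates $(e,e')$ with $e'=\phi^{-1}(v)$, the map $W^1_0$ is $(e+e',e')$, and $W^3_0W^2_0$ is $(e,e'-e)$. Hence $W^1_0W^3_0W^2_0W^1_0$ is $(e',-e)$. Follow $W^1_tW^3_tW^2_tW^1_t$ by an interchange and a change of sign. We obtain a tame isomorphism

$$W_t:E\oplus F\to F\oplus E,\qquad W_0=\phi\times\phi^{-1}.$$

We now use the infinite cancellation known as Eilenberg's swindle. Let $Z_0=(F\oplus E\oplus F\oplus E\oplus\cdots)_{c_0}$. On $E\oplus Z_0$, first apply $W_t$ to the pairs of positions $(1,2),(3,4),\dots$. Then apply it to the pairs $(2,3),(4,5),\dots$. The result is a tame isomorphism

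$$\Phi_t:E\oplus Z_0\to F\oplus Z_0,\qquad\Phi_0=\phi\times I.$$

*Step 3: the homeomorphism.* Put $Z=c_0(Z_0)$, $X=E\oplus Z$ and $Y=F\oplus Z$. Write their elements as $(x_0;x_1,x_2,\dots)$. Let $\Phi_t$ act on $(x_0,x_1)$ and leave the other blocks fixed. Put $h=\Phi_0=\phi\times I_Z$. The spaces $X$ and $Y$ are isomorphic, because the homeomorphism $\Phi_1$ is linear near zero.

Take $\eta$, $t_j$ and $R(s)$, $s>0$, from Section 2.3. Let $R(s)$ act on the blocks $x_1,x_2,\dots$ and fix $x_0$. Then $\|R(s)^{\pm1}\|\le2$, and $R(s)$ commutes with $h$. Define

$$K=\{x:\ x_0=0,\ \|x_j\|\le t_{j+1}^2\ (j\ge1)\},$$

$$d(x)=\operatorname{dist}(x,K)=\max\Big\{\|x_0\|,\ \sup_{j\ge1}(\|x_j\|-t_{j+1}^2)^+\Big\}.$$

The function $d$ is piecewise affine outside $K$. Below, $C$ denotes constants independent of $\varepsilon$. As in (2.2),

$$\|R'(s)\|\le C\eta(s)/s,\qquad\|R'(s)y\|\le C\eta(s)\ \text{ if }d(y)\le s. \tag{2.6}$$

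Put $\tau(s)=\varepsilon s^2/(1+s)$, and define

$$\Psi_s=R(s)^{-1}\Phi_{\tau(s)}R(s)\quad(s>0),\qquad\Psi_0=h,\qquad f(y)=\Psi_{d(y)}(y).$$

The $\Psi_s$ are bijections fixing zero, with bi-Lipschitz constants independent of $s$ and $\varepsilon$. Moreover,

$$\Psi_s(y)=h(y)+R(s)^{-1}(\Phi_{\tau(s)}-h)(R(s)y),\qquad\|\Psi_s(y)-h(y)\|\le C\tau(s). \tag{2.7}$$

For $s>d(y)$, the local Lipschitz constant of $s\mapsto\Psi_s(y)$ is therefore at most

$$C\big(\tau(s)\eta(s)/s+\tau'(s)+\eta(s)\big)\le C\varepsilon.$$

Consequently, if $d(x)\le d(y)$, then $f(y)-f(x)$ differs from $\Psi_{d(y)}(y)-\Psi_{d(y)}(x)$ by at most $C\varepsilon\|y-x\|$. For small $\varepsilon$, $f$ is bi-Lipschitz.

Given $z\in Y$, the curve $s\mapsto\Psi_s^{-1}(z)$ is continuous and bounded on $[0,\infty)$. The equation $d(\Psi_s^{-1}(z))=s$ thus has a solution, and $f$ is onto.

*Step 4: semismoothness.* Outside $K$, $f$ is composed of smooth and piecewise affine maps, so it is B-differentiable. For $x\in K$, (2.7) gives

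$$f(x+w)=f(x)+h(w)+O(\|w\|^2).$$

By Proposition 4(a), $f^{-1}$ is B-differentiable as well.

For $y\in K$ set $G(y)=0\times I_Z$. For $y\notin K$, put $s=d(y)$. Choose a piece $\delta$ of $d$ at $y$, and a piece of $\Phi$ at $(\tau(s),R(s)y)$. By homogeneity the latter is linear, say $(t,x)\mapsto t\mu+Mx$. Let $G(y)$ be the derivative at $y$ of

$$x\longmapsto R(\delta(x))^{-1}\big(\tau(\delta(x))\mu+MR(\delta(x))x\big). \tag{2.8}$$

Near a point outside $K$, only finitely many of the smooth maps (2.8) occur. Each agrees with $f$ both at that point and at the $y$ for which it was chosen. This proves the Newton property outside $K$; it is Kummer's (1988) argument for continuous selections.

Differentiation of (2.8), with $R,R',\tau'$ evaluated at $s$, gives

$$G(y)u=R^{-1}MRu+\delta'(u)\,\zeta,\qquad\zeta=R^{-1}\big(-R'f(y)+\tau'\mu+MR'y\big),$$

where the linear part $\delta'$ has norm at most one. Since $R'h(y)=R'y$, (2.6) and (2.7) yield

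$$\|\zeta\|\le C(\eta(s)+\tau'(s)).$$

Let $x\in K$ and $s\le1$. By the choice of the piece,

$$R^{-1}MRy=f(y)+O(s^2).$$

If $s\in[t_{j+1},t_j]$, block $1$ of $Rx$ has norm at most $\|x_j\|+\|x_{j+1}\|\le2s^2$. Block $0$ vanishes, and $M$ is the identity on the remaining blocks. Hence

$$R^{-1}MRx=x+O(s^2)=f(x)+O(s^2).$$

As $s\le\|y-x\|$, we conclude that

$$\|f(y)-f(x)-G(y)(y-x)\|\le C(\eta(s)+s)\|y-x\|.$$

For $x,y\in K$ the remainder is zero. So $G$ is a Newton derivative.

For some $t$, the map $x\mapsto t\mu+Mx$ agrees with $\Phi_t$ on an open set. Thus $M$ is invertible and $\|M^{-1}\|\le C$. Since $\|\zeta\|\le C\varepsilon$, the $G(y)$, $y\notin K$, have uniformly bounded inverses for small $\varepsilon$. These inverses, together with $0\times I_Z$ on $f(K)$, form a Newton derivative of $f^{-1}$.

*Step 5: the obstruction.* Let $\tilde G$ be any Newton derivative of $f$. For fixed $m$, the closed sets

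$$\{x\in K:\ \rho_{\tilde G}(x,1/k)\le1/m\},\qquad k=1,2,\dots,$$

cover the complete metric space $K$. Their relative interiors have dense union.

By Baire's theorem there is $y\in K$ which lies in such a relative interior for every $m$, and which satisfies $\|y_j\|<t_{j+1}^2$ for all $j$.

Let $u\in Z$ have finitely many non-zero blocks. For small $t>0$, the point $x=y+tu$ lies in the same closed set as $y$, and $f(x)-f(y)=tu$. Hence $\|\tilde G(y)u-u\|\le\|u\|/m$ for every $m$. Thus $\tilde G(y)$ is the identity on $Z$.

If $\tilde G(y)$ were invertible, it would induce a linear isomorphism of $X/Z=E$ onto $Y/Z=F$. This contradicts Step 1. ∎

We do not know whether Theorem 1 holds in $L_p(0,1)$ for $1<p<\infty$, $p\ne2$.

## 3. Some numerical remarks

### 3.1. Inexact operators

In the setting of Theorem 1, replace $G(x^k)$ by an operator $A_k$ with

$$\|A_k-G(x^k)\|\le\varepsilon_k\le\frac1{2C_1}.$$

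Then $\|A_k^{-1}\|\le2C_1$, and (1.6) holds with the factor $2C_1(C_2\,\rho_{G_0}(\bar x,r')+\varepsilon_k)$. Local superlinear convergence persists if the $\varepsilon_k$ are sufficiently small and tend to zero.

### 3.2. Choice of the operators

Theorem 1 is an existence theorem, and we make no claim about the cost of evaluating $G$. The operator $G(y)$ depends only on $f'(y;\cdot)$. It involves neither the right-hand side nor the solution. By (1.4), it equals $Df(y)$ wherever $f$ is Gâteaux differentiable.

If a Gâteaux derivative $A$ of $f'(y;\cdot)$ happens to be onto, one may simply take $G(y)=A$. This applies, for example, when $A$ is self-adjoint or Fredholm of index zero. Proposition 2 is needed when no such structure is available.

The counterexamples concern methods that solve a linearized equation. In both of them $f^{-1}$ has a Newton derivative $H$, and the explicit iteration

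$$x^{k+1}=x^k-H(f(x^k))\,(f(x^k)-z)$$

still converges locally superlinearly.
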